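# From Competitive Ratio to Regret in Threshold-Closed Task Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

For $n$ experts with unrestricted losses, one algorithm interpolates between a competitive ratio of $O(\ln n)$ and optimal regret. We show that such an interpolation follows from competitiveness alone. Consider a finite task system with unit switching costs whose tasks are closed under thresholding, as is every family of 0/1 losses. Let $c$ be its randomized competitive ratio against oblivious adversaries. We prove that its $\alpha$-unfair ratio is at most $1+O(c/\alpha)$. For losses in $[0,1]$, we obtain regret $O(\sqrt{c(k+1)L}+c(k+1))$, including switching costs, against comparators with given bounds $k$ on drift and $L$ on loss. The constants are universal. Conversely, $c$ is determined up to a constant factor by a mistake bound that involves no movement costs.

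On a general metric our reduction loses a factor of the aspect ratio, and this loss is necessary up to a logarithm. As an application, we obtain optimal regret in terms of the Littlestone dimension for multiclass classification over finite domains and label sets, with no logarithmic factor. The algorithms come from duality and are not claimed to be efficient.

**Keywords:** Online Learning, Competitive Analysis, MTS, Switching Costs, Chaining

## 1. Introduction

Online learning and competitive analysis measure a decision-maker in different ways. A learner should nearly match the loss of a comparator that changes rarely. A competitive algorithm faces a comparator that may change at will, and it pays for its own movement, but it may lose a multiplicative factor.

Blum and Burch (1997) connected the two through the *$\alpha$-unfair* competitive ratio, in which the comparator pays $\alpha$ times more for movement. Buchbinder, Chen, Naor and Shamir (2012) made the connection tight for $n$ experts. Their algorithm can be tuned to have competitive ratio $O(\ln n)$. It can also be tuned to have regret $O(\sqrt{(k+1)L\ln n}+(k+1)\ln n)$ against comparators of drift $k$ and loss $L$. They extended it to fractional matroid bases, as a step toward a general theory of the two frameworks.

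The quantity $\ln n$ appears at both ends of their interpolation. When the losses have structure, however, the competitive ratio can be much smaller than the logarithm of the number of actions. Suppose that the actions are the cuts of a vertex set, and that each round penalizes the cuts separating one pair of vertices. There are exponentially many actions, yet the competitive ratio is logarithmic in the number of vertices. Does the regret follow the number of actions, or the competitive ratio?

Competitiveness does not obviously help a learner. A $c$-competitive algorithm may multiply the comparator's loss by $c$, whereas a regret bound needs a multiplier close to one.

**Our Contributions:** We prove that the competitive ratio can replace $\ln n$ throughout the interpolation, in every threshold-closed task system with unit switching costs (Theorem 3). We also characterize that ratio by a mistake bound, so guarantees transfer in both directions. The main tool is a reduction that holds on any finite metric, with a loss proportional to the aspect ratio (Theorem 2). We give applications to multiclass classification and online minimum cut (Corollary 4). Examples show that the rate is optimal, that threshold closure cannot be dropped, and that the dependence of the reduction on the aspect ratio is nearly optimal (Proposition 5).

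The usual reduction from noisy to noiseless learning describes a run of an algorithm by listing its mistakes. This fails for randomized competitive algorithms, because an input consisting of the algorithm's own mistakes is not oblivious. We instead run the algorithm on random constraints that the comparator satisfies, at a sequence of increasing precisions. Each run serves as a prediction of the constraints given to the next. As a result, the information in the runs grows only polynomially with the level, while their error decreases geometrically. A martingale inequality for the optimal online value function then accounts for the switching costs.

**Related Work:** Interpolations have been obtained for particular problems, including paging (Blum et al. (1999)) and metrical task systems (MTS) with unrestricted tasks (Bubeck et al. (2019); Coester and Lee (2019)). The MTS bounds depend on the number of states. So do the regret bounds for experts with switching costs of Kalai and Vempala (2005) and Geulen et al. (2010). Daniely and Mansour (2019) combine a competitive algorithm with a separate low-regret algorithm and preserve both guarantees; see also Zhang et al. (2026). Here the regret bound is deduced from the competitive ratio itself.

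Our argument builds on reductions from agnostic to realizable learning, which begin with Ben-David et al. (2009). For binary classification without switching costs, Alon et al. (2021) removed the logarithmic loss in that reduction, and Filmus et al. (2023) obtained the optimal bound in terms of the comparator's loss. Hanneke et al. (2023) treated arbitrary label sets, with an extra logarithmic factor. We borrow their idea of showing the realizable algorithm only examples on which the comparator is correct.

Random subsampling is used in a related reduction by Raman et al. (2024). We also draw on sequential chaining (Rakhlin et al. (2015)), chaining with information measures (Asadi et al. (2018)), and the product inequality of Cesa-Bianchi et al. (2007).

## 2. Preliminaries: Tasks, Requests and Mistakes

A *task system* consists of a finite metric space $(\mathcal X,d)$, an initial state $x_0$, and a family $\mathcal F$ of tasks $f:\mathcal X\to[0,\infty)$. All nonzero distances lie in $[1,\Delta]$. The case $\Delta=1$ is the *uniform* metric.

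In round $t$ an algorithm sees $f_t$ and then chooses $x_t$. Its service and movement costs are
$$S=\sum_t f_t(x_t),\qquad M=\sum_t d(x_{t-1},x_t).$$
The task sequence is fixed before the algorithm makes its random choices. For a comparator path $y=(y_1,\dots,y_T)$, define $S(y)$ and $M(y)$ in the same way, with no charge for choosing $y_1$. Let
$$\mathrm{OPT}(\alpha)=\min_y\,[S(y)+\alpha M(y)].$$
For $\alpha\ge1$, the *$\alpha$-unfair ratio* $c_\alpha$ is the infimum of all $r\ge1$ for which some algorithm has $\mathbb E[S+M]\le r\,\mathrm{OPT}(\alpha)$, up to an additive constant independent of the sequence. The competitive ratio is $c=c_1$.

A learner has no lookahead, so its loss is $S_0=\sum_t f_t(x_{t-1})$. We sometimes restrict comparators to a subset $\mathcal X^*\subseteq\mathcal X$. Unless stated otherwise, $\mathcal X^*=\mathcal X$. A *$k$-drifting comparator* is a random path in $\mathcal X^*$ with expected movement at most $k$, and its loss is its expected service cost. On the uniform metric this includes the drifting experts of Buchbinder et al. (2012), since consecutive distributions can be coupled to differ with probability equal to their total variation distance.

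A *request* is a nonempty sublevel set $\{x:f(x)\le u\}$ of a task. The system is *threshold-closed* if the indicator $\mathbf 1_{\mathcal X\setminus R}$ belongs to $\mathcal F$ for every request $R\neq\mathcal X$. Every family of 0/1 tasks is threshold-closed, and so is the family of all tasks.

In the *request game*, an algorithm sees a request $R_t$, must choose $x_t\in R_t$, and pays only for movement. It is *$(h,b)$-competitive* if $\mathbb E M\le hM(y)+b$ for every request sequence and every path $y$ in $\mathcal X^*$ that satisfies $y_t\in R_t$ for all $t$.

The *mistake game* has no movement costs. In each round a learner predicts a state, then sees a set $J_t$ that is an intersection of requests, and errs if its prediction is outside $J_t$. A sequence of sets is *consistent* if they have a common element. Let $\mu$ be the infimum, over randomized learners, of the worst expected number of mistakes on consistent sequences.

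We use the following link, as do Blum and Burch (1997) and Buchbinder et al. (2012). It holds because $f_t(x_{t-1})\le f_t(x_t)+d(x_{t-1},x_t)$.

**Observation 1** *If all tasks take values in $[0,1]$, then $S_0+M\le S+2M$.*

## 3. Results

All constants hidden in asymptotic notation are universal. We begin with the reduction, which needs no closure assumption.

**Theorem 2** *There is a universal constant $C$ with the following property. Suppose that the request game of a task system has an $(h,b)$-competitive randomized algorithm, where $h,b>0$. For every $\varepsilon>0$ there is an algorithm that satisfies, on every task sequence and for every path $y$ in $\mathcal X^*$,*
$$\mathbb E[S+M]\le(1+\varepsilon)S(y)+C\Big(1+\frac1\varepsilon\Big)\Delta\big(hM(y)+b\big).\tag{1}$$
*In particular, if $\mathcal X^*=\mathcal X$, then*
$$c_\alpha\le1+\frac{2C\Delta h}{\alpha}\qquad\text{for all }\alpha\ge1.\tag{2}$$
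*If the tasks take values in $[0,1]$, then for all $k,L\ge0$ there is an algorithm with*
$$\mathbb E[S_0+M]\le S^*+O\Big(\sqrt{\Delta(hk+b)L}+\Delta(hk+b)\Big)\tag{3}$$
*against every $k$-drifting comparator of loss $S^*\le L$.*

In a threshold-closed system, we can take $h=2c$. Indeed, take a $2c$-competitive algorithm and replace each request $R\ne\mathcal X$ by $\lceil2\Delta\rceil$ copies of $\mathbf 1_{\mathcal X\setminus R}$. Either the algorithm visits $R$, or its service cost pays for a round trip to $R$. Hence *every threshold-closed system satisfies $c_\alpha\le1+O(\Delta c/\alpha)$.* On the uniform metric we obtain the following equivalence.

**Theorem 3** *Every threshold-closed task system on a uniform metric has these properties.*

1. *The competitive ratio satisfies $c=\Theta(1+\mu)$.*
2. *For every $\alpha\ge1$,*
$$\max\{1,c/\alpha\}\le c_\alpha\le1+O(c/\alpha).$$
3. *For tasks with values in $[0,1]$ and all $k,L\ge0$, there is an algorithm with*
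$$\mathbb E[S_0+M]\le S^*+O\Big(\sqrt{c(k+1)L}+c(k+1)\Big)$$
*against every $k$-drifting comparator of loss $S^*\le L$.*
4. *Conversely, suppose that an algorithm has $\mathbb E[S_0+M]\le\kappa$ on every sequence of 0/1 tasks for which some fixed state has zero loss. Then $c=O(1+\kappa)$. If the requests are closed under nonempty intersections, the hypothesis $\mathbb E S_0\le\kappa$ suffices.*

For $n$ unrestricted experts, $c=\Theta(\ln n)$, and we recover the experts bounds of Buchbinder et al. (2012) up to constants. Part 4 shows that on no such system can $c$ be replaced throughout part 3 by a parameter $\kappa\ge1$ of smaller order. We give two applications in which the number of states is the wrong measure.

**Corollary 4** *In each setting below, for all $k,L\ge0$, some learner has expected regret plus number of switches $O(\sqrt{\kappa(k+1)L}+\kappa(k+1))$ against $k$-drifting comparators of loss at most $L$.*

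1. *Multiclass classification with 0/1 loss, over a finite domain and a finite label set. Comparators lie in a class $\mathcal H$, the learner may use any classifier, and $\kappa$ is one plus the multiclass Littlestone dimension $\mathrm{Ldim}(\mathcal H)$.*
2. *Online minimum cut on $n\ge3$ vertices. The learner maintains a nontrivial cut, one edge arrives per round, and the loss is one if the edge crosses the cut. Here $\kappa=\ln n$.*

With $k=0$ and $L=T\ge\mathrm{Ldim}(\mathcal H)\ge1$, part 1 gives regret $O(\sqrt{\mathrm{Ldim}(\mathcal H)\,T})$ for any number of labels. This matches the lower bound of Daniely et al. (2015) and removes the logarithmic factor in Hanneke et al. (2023), even though switches are charged. In part 2, a bound based on the number of actions would have $\kappa=\Theta(n)$.

**Proposition 5** *The results above are sharp in the following senses.*

1. *For every $n$ there is a uniform system of 0/1 tasks with $c=\Theta(n)$ and $c_\alpha\ge1+\Omega(c/\alpha)$ for all $\alpha\ge1$.*
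2. *There are uniform systems that are not threshold-closed, with $c\le2$ and $c_\alpha\ge6/5$, for arbitrarily large $\alpha$.*
3. *The factor $\Delta$ in (1) and (2) cannot be replaced by $o(\Delta/\ln\Delta)$, even for 0/1 tasks and $\mathcal X^*=\mathcal X$.*

For $\alpha>c$, we do not claim that $c_\alpha-1=\Omega(c/\alpha)$ on every individual system. Because of the factor $\Delta$, Theorem 2 also does not subsume the fractional matroid bounds of Buchbinder et al. (2012). Corollary 4 and Proposition 5 are proved in Appendix A.

## 4. Proofs and Algorithm Derivation

We obtain the algorithm from the standard minimax principle (Yao (1977)). For a finite task family and a fixed horizon, it is the solution of a finite linear program.

**Lemma 6** *Let $\varphi$ be a real function on a set of finite input sequences. Suppose that for every finitely supported distribution on this set, some deterministic online algorithm has expected cost at most $\mathbb E\varphi$. Then one randomized online algorithm has expected cost at most $\varphi(\sigma)$ on every sequence $\sigma$ in the set. This holds both for task systems and for the mistake game.*

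**Proof** On a finite set of sequences there are finitely many deterministic algorithms, so von Neumann's theorem applies. In general, specify a randomized algorithm by the joint law of its choices on each finite history, subject to the linear conditions that make these laws consistent and online. These specifications form a closed subset of a product of simplices, which is compact. Each sequence imposes a closed constraint, and every finite set of constraints is feasible. ∎

We now prove Theorem 2. Fix a finitely supported distribution on sequences $\sigma$, together with a comparator path $y=y(\sigma)$ in $\mathcal X^*$. Pad the sequences with zero tasks to a common length $T$. In this proof, write
$$L=\mathbb E S(y),\qquad m=h\,\mathbb E M(y)+b,\qquad \Lambda=\max\{L,\Delta m\},\qquad G=\sqrt{\Delta m\Lambda}.$$
Thus $m\le\Delta m\le G\le\Lambda$. Let $V$ be the least expected cost of a deterministic online algorithm, and put $\rho=V-L$. Our goal is
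$$\rho=O(G).\tag{4}$$
We may assume that $\rho\ge0$.

**The value function:** Set $V_T=0$, and define backwards
$$W_t(x)=\min_{x'}\big[d(x,x')+f_t(x')+V_t(x')\big],\qquad V_{t-1}(x)=\mathbb E[W_t(x)\mid f_1,\dots,f_{t-1}].$$
These functions are 1-Lipschitz, and $V=V_0(x_0)$. Let $\xi_t(x)=W_t(x)-V_{t-1}(x)$, which has mean zero given the earlier tasks. For any path $z$ with $z_0=x_0$, define the slack
$$a_t(z)=d(z_{t-1},z_t)+f_t(z_t)+V_t(z_t)-W_t(z_{t-1})\ge0.$$
Telescoping gives
$$\sum_t\big[f_t(z_t)+d(z_{t-1},z_t)\big]=V+\sum_ta_t(z)+\sum_t\xi_t(z_{t-1}).\tag{5}$$
A path can therefore beat $V$ in expectation only through information about future tasks. We construct paths that nearly match $y$ and use little such information.

**Guided runs:** Let $\mathcal A$ be the given request algorithm. We regard it as a deterministic algorithm with a random seed. Algorithm 1 turns a sequence of thresholds into a path.

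> **Algorithm 1** Guided run
>
> Start a copy of $\mathcal A$ with an independent seed, and set $z_0=x_0$.
>
> **for** $t=1,\dots,T$ **do**
>
> 1. Receive $f_t$ and a threshold $u_t\ge0$. Let $R_t=\{x:f_t(x)\le u_t\}$.
> 2. If $R_t$ is neither empty nor $\mathcal X$, pass it to $\mathcal A$.
> 3. If $R_t$ is empty or contains $z_{t-1}$, set $z_t=z_{t-1}$. Otherwise, let $z_t$ be the current state of $\mathcal A$.
>
> **end for**

For each level $i\ge0$, put $r_i=2^{-i}\Lambda$ and $q_i=m/r_i$. Let $z^i$ be the guided run with thresholds
$$u^i_t=f_t(y_t)+\eta^i_t,$$
where the $\eta^i_t$ are independent exponential variables of rate $q_i$. Let $z^{-1}$ be the path of the optimal online algorithm, which has zero slack. Write $P$ for the joint law of $\sigma$, the seeds and the thresholds. Expectations are under $P$ unless marked otherwise.

For $i\ge-1$, define
$$U_i=\mathbb E\sum_t\big(f_t(z^i_t)-f_t(y_t)\big)_+,\qquad M_i=\mathbb E\sum_td(z^i_{t-1},z^i_t),\qquad \Gamma_i=-\mathbb E\sum_t\xi_t(z^i_{t-1}).$$
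We call $\Gamma_i$ the *gain* of level $i$. Since $z^{-1}$ is online, $\Gamma_{-1}=0$. We also need the total error
$$N_i=\mathbb E\sum_te_t(z^i),\qquad\text{where}\quad e_t(z)=|f_t(z_t)-f_t(y_t)|+d(z_{t-1},z_t)+a_t(z).$$
Taking expectations in (5) gives
$$\rho+\mathbb E\sum_t\Big[\big(f_t(y_t)-f_t(z^i_t)\big)_++a_t(z^i)\Big]=U_i+M_i+\Gamma_i.$$
Consequently,
$$\rho\le U_i+M_i+\Gamma_i,\qquad N_i=2U_i+2M_i+\Gamma_i-\rho.\tag{6}$$
Since tasks are nonnegative, we also have
$$N_{-1}\le V+L=2L+\rho.\tag{7}$$

**Bounding the movement and service costs:** Higher levels follow the comparator's loss more closely, with the same bound on movement.

**Claim 7** *For every $i\ge0$, we have $M_i\le m$ and $U_i\le r_i$.*

**Proof** Under $P$, the requests passed to the $i$th copy of $\mathcal A$ are independent of its seed, and a subsequence of $y$ serves them. Its expected movement is therefore at most $m$. The path $z^i$ visits a subsequence of its states, so $M_i\le m$.

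Condition on $\sigma$, the seed and the earlier thresholds, and let $s=(f_t(z^i_{t-1})-f_t(y_t))_+$. The run moves exactly when $\eta^i_t<s$. In either case,
$$\big(f_t(z^i_t)-f_t(y_t)\big)_+\le\min\{\eta^i_t,s\}.$$
The right side has conditional mean $(1-e^{-q_is})/q_i$, which is the probability of moving divided by $q_i$. Each move costs at least one, so $U_i\le M_i/q_i\le r_i$. ∎

**Bounding the information:** We compare $P$ with a law $Q$ under which the runs know nothing about the future. Under $Q$, draw $\sigma$ and the seeds as before. In round $t$, generate the thresholds in order of level. Given $\beta=f_t(z^{i-1}_t)$, draw $u^i_t$ with density
$$\begin{cases}q_0e^{-q_0u},&0\le u<\beta,\\ q_ie^{-q_0\beta-q_i(u-\beta)},&u\ge\beta.\end{cases}$$
This uses the loss of level $i-1$ as a prediction of the comparator's loss. Under $Q$, given $f_1,\dots,f_{t-1}$, the task $f_t$ is independent of the seeds and of all thresholds from earlier rounds.

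Let $B_i$ be the relative entropy of $P$ with respect to $Q$, restricted to $\sigma$ and to the seeds and thresholds of levels $0,\dots,i$.

**Claim 8** *For every $i\ge0$,*
$$B_i\le\sum_{j=0}^i\big(m+jq_jN_{j-1}\big).$$

**Proof** Consider the threshold $u=u^j_t$, and put $v=f_t(y_t)$ and $\beta=f_t(z^{j-1}_t)$. Its conditional density under $P$ is $q_je^{-q_j(u-v)}$ for $u\ge v$. The logarithm of the density ratio is
$$\begin{cases}q_0v+(q_j-q_0)(v-\beta),&u\ge\max\{v,\beta\},\\ q_0v+j\ln2-(q_j-q_0)(u-v),&v\le u<\beta.\end{cases}$$
The second case has probability at most $q_j(\beta-v)_+$. Also, $0\le q_j-q_0\le jq_j$. Hence the conditional relative entropy is at most $q_0v+jq_j|v-\beta|$. Sum over rounds and levels using the chain rule, and note that $q_0L\le m$. ∎

**Bounding the gain of a level:** The next claim converts information into cost. The main point is that the quadratic variation of the value difference between two paths is controlled by their total errors.

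**Claim 9** *For $i\ge0$ and $0<\lambda\le1/(16\Delta)$,*
$$\Gamma_i-\Gamma_{i-1}\le\frac{B_i}{\lambda}+4\lambda\Delta\,(N_i+N_{i-1}).$$

**Proof** Write $z=z^i$ and $z'=z^{i-1}$, and define
$$D_t=V_t(z'_t)-V_t(z_t),\qquad \widetilde D_t=W_t(z'_{t-1})-W_t(z_{t-1}),\qquad \delta_t=\widetilde D_t-D_{t-1}.$$
Both $D_t$ and $\widetilde D_t$ lie in $[-\Delta,\Delta]$, and $D_0=D_T=0$. Moreover, $\delta_t=\xi_t(z'_{t-1})-\xi_t(z_{t-1})$. Thus $\delta_t$ is a martingale difference under $Q$, while under $P$ we have $\mathbb E\sum_t\delta_t=\Gamma_i-\Gamma_{i-1}$.

The definition of the slack gives $|\widetilde D_t-D_t|\le e_t(z)+e_t(z')$. Therefore
$$\sum_t\big(\widetilde D_t^2-D_{t-1}^2\big)=\sum_t\big(\widetilde D_t^2-D_t^2\big)\le2\Delta\sum_t\big(e_t(z)+e_t(z')\big).\tag{8}$$

Let $\theta_t=\lambda-4\lambda^2D_{t-1}$, which is determined before round $t$. It lies in $[3\lambda/4,5\lambda/4]$, so $\theta_t^2\le2\lambda^2$ and $|\theta_t\delta_t|\le1/2$. The positive variable $Z=\prod_t(1+\theta_t\delta_t)$ satisfies $\mathbb E_QZ=1$. By Jensen's inequality, $\mathbb E\ln Z\le B_i$.

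Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\ln(1+\theta_t\delta_t)\ge\lambda\delta_t-4\lambda^2D_{t-1}\delta_t-2\lambda^2\delta_t^2=\lambda\delta_t-2\lambda^2\big(\widetilde D_t^2-D_{t-1}^2\big).$$
Sum over $t$, apply (8), take expectations under $P$, and divide by $\lambda$. ∎

**Summing over the levels:** Let $K=8000$, and let $I$ be the first index $i\ge0$ with $r_i\le KG$. Put $g_i=\Gamma_i-\Gamma_{i-1}$. We prove by induction that
$$g_i\le113\,(i+1)^2\,2^{-i/2}\,G\qquad\text{for }0\le i\le I.\tag{9}$$
Since $\sum_{i\ge0}(i+1)^22^{-i/2}<68$, the bounds (9) up to level $j$ imply $\Gamma_j\le KG$.

Fix $i\le I$, and assume (9) at all earlier levels. For $0\le j<i$, we have $r_j>KG\ge\max\{m,\Gamma_j\}$. Equation (6) and Claim 7 give $N_j\le5r_j$. Since $q_jr_{j-1}=2m$ for $j\ge1$, Claim 8 yields
$$B_i\le\sum_{j=0}^i(1+10j)\,m\le5(i+1)^2m.$$

If $i\ge1$, then (6) gives
$$N_i\le2r_i+2m+\Gamma_{i-1}+g_i\le4r_{i-1}+g_i.$$
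If $i=0$, then (6) and (7) give
$$N_0+N_{-1}\le2r_0+2m+2L+g_0\le6r_0+g_0.$$
In both cases, $N_i+N_{i-1}\le18r_i+g_i$.

We also have $r_i\ge G\ge\Delta m$, because either $r_i=\Lambda$ or $r_i>KG/2$. We may therefore apply Claim 9 with $\lambda=\frac1{16}\sqrt{m/(\Delta r_i)}$. If $g_i>0$, it gives
$$g_i\le\Big(80(i+1)^2+\frac92\Big)\sqrt{\Delta mr_i}+\frac{g_i}4.$$
As $\sqrt{\Delta mr_i}=2^{-i/2}G$, this proves (9). If $g_i\le0$, then (9) is immediate.

Applying (6) at level $I$ now gives
$$\rho\le r_I+m+\Gamma_I\le(2K+1)G,$$
which is (4).

**Completing the proof of Theorem 2:** Since $G\le\sqrt{\Delta mL}+\Delta m$, inequality (4) and the arithmetic-geometric mean inequality give
$$V\le(1+\varepsilon)L+C(1+1/\varepsilon)\Delta m$$
for a universal $C$. Choose $y(\sigma)$ to minimize the right side of (1), and let $\varphi(\sigma)$ be that minimum. The last display says that $V\le\mathbb E\varphi$, so Lemma 6 gives (1).

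For (2), take $\varepsilon=2C\Delta h/\alpha$. The coefficient of $M(y)$ in (1) is then $(1+\varepsilon)\alpha/2$.

For (3), apply (1) to the tasks $f/2$, which have the same requests, and multiply by two. This bounds $\mathbb E[S+2M]$, and hence $\mathbb E[S_0+M]$ by Observation 1. Average over the comparator's paths, and take $\varepsilon=\sqrt{w/(L+w)}$, where $L$ is now the given loss bound and $w=\Delta(hk+b)$. ∎

We turn to Theorem 3.

**From mistakes to requests:** We construct a request algorithm with $h=b=6\mu+9$. Following the phase method of Borodin et al. (1992), divide the requests greedily into maximal consistent *phases*. An interval on which a serving path $y$ is constant contains at most one phase start. There are thus at most $M(y)+1$ phases.

In each phase, restart a learner with mistake bound $\mu+1$, and divide the phase into *periods*. At the start of a period, let $p$ be the distribution of the learner's next prediction, and draw an infinite sequence of independent samples from $p$. After each request, let $J$ be the intersection of the requests in the current period.

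- If $p(J)\ge1/2$, occupy the first sample that belongs to $J$.
- Otherwise, serve the request arbitrarily, give $J$ to the learner, and end the period.

The periods depend only on the input. Each completed period costs the learner more than $1/2$ expected mistakes, so a phase has at most $2\mu+3$ periods. The index of the last sample used in a period has expectation at most two. Including the closing request, a period costs at most three expected moves. Each phase therefore costs at most $6\mu+9$, as required.

**From competitiveness to mistakes:** Any algorithm for the task system defines a learner. The learner predicts the algorithm's current state. On seeing an intersection $J$, it presents the 0/1 tasks of the proper requests that define $J$, one after another. If the prediction was outside $J$, the algorithm either moves or pays a unit of service cost. The number of mistakes is thus at most $S+M$, and also at most $S_0+M$.

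Suppose that $\mu>c$. By Lemma 6, there is a finitely supported distribution on consistent sequences under which every deterministic learner makes at least $\mu'$ expected mistakes, for some $\mu'>c$. Concatenate $n$ independent draws and convert them to tasks. Every online algorithm pays at least $n\mu'$ in expectation, whereas $\mathrm{OPT}(1)\le n$. For large $n$ this contradicts the definition of $c$. Hence $\mu\le c$.

**Completing the proof of Theorem 3:** Apply Theorem 2 with $\Delta=1$ and $h=b=6\mu+9=O(c)$. At $\alpha=1$, inequality (2) gives $c=O(1+\mu)$, which completes part 1. Inequalities (2) and (3) give the upper bounds in parts 2 and 3. The lower bound in part 2 follows from $\mathrm{OPT}(\alpha)\le\alpha\,\mathrm{OPT}(1)$.

For part 4, the learner just constructed shows that $\mu\le\kappa$. If the requests are closed under nonempty intersections, each $J$ can be presented as a single task, and the number of mistakes is then $S_0$. ∎

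## Appendix A. Proofs of the Applications and Lower Bounds

**Multiclass classification (Corollary 4, part 1):** Let $\mathcal X$ consist of all classifiers, with the uniform metric, and let $\mathcal X^*=\mathcal H$. A proper request is the set of classifiers that agree with one labeled example. We may ignore sequences containing an example that no member of $\mathcal H$ satisfies, since the request guarantee is vacuous for them.

Divide the requests into maximal phases consistent with a member of $\mathcal H$. In each phase, start from the members that agree with its first example. Run the standard optimal algorithm (Littlestone (1988); Daniely et al. (2015)), updating only on mistakes. It makes at most $\mathrm{Ldim}(\mathcal H)$ updates, and after each update its classifier agrees with the current example. This is a request algorithm with $h=b=\mathrm{Ldim}(\mathcal H)+1$, so (3) applies. ∎

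**Online minimum cut (Corollary 4, part 2):** In the mistake game, each round reveals a set of edges, and consistency means that their union stays disconnected. Predict the cut defined by a uniformly random component of the current graph.

If a round reduces the number of components from $j$ to $j'$, at most $2(j-j')$ components take part in a merger. The probability of a mistake is thus at most $2(j-j')/j\le2\ln(j/j')$. Hence $\mu\le2\ln n$, and Theorem 3 applies. ∎

Each lower bound below uses a random block of tasks. Repeating the block independently eliminates additive constants.

**The rate is optimal (Proposition 5, part 1):** Let $\mathcal X=\{0,1\}^n$, with the uniform metric and tasks $\mathbf 1[x_j\ne a]$. A learner that predicts a consistent state discovers a new coordinate at every mistake, so $\mu\le n$. Independent random labels give $\mu\ge n/2$. Thus $c=\Theta(n)$.

A block presents each coordinate $s$ times, with independent uniform labels. Every online algorithm pays at least $ns/2$ in expectation. For $\alpha\le n/4$, take $s=1$. The comparator pays at most $\alpha$, and so $c_\alpha\ge n/(2\alpha)\ge1+n/(4\alpha)$.

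For $\alpha>n/4$, take $s=\lceil32\alpha^2/n^2\rceil$. By Khintchine's inequality, a comparator that moves to the coordinatewise majority has expected cost at most
$$\frac{ns}2-n\sqrt{s/8}+\alpha\le\frac{ns}2\Big(1-\frac1{\sqrt{8s}}\Big).$$
Since $s\le64\alpha^2/n^2$, we get $c_\alpha\ge1+\Omega(n/\alpha)$. ∎

**Closure is needed (Proposition 5, part 2):** Keep the same states, and use the tasks $1+\mathbf 1[x_j\ne a]$. Staying in one state is 2-competitive. On a block with one random label per coordinate, every online algorithm pays at least $3n/2$ in expectation, while the comparator pays at most $n+\alpha$. Take $\alpha=n/4$. ∎

**The aspect ratio is needed (Proposition 5, part 3):** Let $n$ be a large multiple of four. By the Gilbert–Varshamov bound, there is a binary linear code of length $n$, distance at least $n/4$ and dimension $\ell=\Omega(n)$. We may assume that no coordinate is constant and that the first $\ell$ coordinates take all possible values.

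There are $2n$ *items* $(j,a)\in[n]\times\{0,1\}$. The states are the *codewords*, viewed as sets of $n$ items, and the *caches*, which are all sets of $3n/4$ items. Two caches $x,x'$ are at distance $|x\setminus x'|$. A codeword is at distance $\Delta=2n$ from every other state. The task of an item costs one in the states that lack it, and zero elsewhere.

*The request game has $h=O(\ln n)$.* Divide the requests greedily into maximal phases whose items lie in one codeword. Follow the randomized marking algorithm, which is $O(\ln n)$-competitive for paging and loads at most one item per request (Fiat et al. (1991)). Continue until both of the following hold:

- the phase has contained more than $3n/4$ distinct items;
- the expected paging cost in the phase has reached $n$.

The items now determine a unique codeword. Move there for the rest of the phase, and hide the remaining requests of the phase from the paging algorithm. The hidden requests depend only on the input. Each excursion costs at most $4n$, so the total expected cost is at most five times the expected paging cost, plus $O(n)$.

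The visible requests of one phase can be served with caches at cost $O(n)$. Indeed, before the last of them, either they contain at most $3n/4$ distinct items or their expected paging cost is below $n$.

Now take any path $y$ that serves the requests. Each stay of $y$ at a codeword meets at most two phases, so its visible requests can be served with caches at cost $O(n)$. Each stay, except one beginning in the first round, costs $y$ at least $2n$. The offline paging cost of the visible requests is therefore $O(M(y)+n)$, which proves $h=O(\ln n)$.

*The unfair ratio is large.* A block consists of $\ell$ stages. Stage $j$ presents all $2n$ items once, followed by $n/4$ copies of $(j,a)$ for a uniformly random bit $a$. Consider the cost of an algorithm during one stage.

- Any move to or from a codeword costs $2n$.
- Remaining among the caches costs at least $5n/4$, since each item absent from the initial cache is either loaded or paid for.
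- Remaining at a codeword costs $n$, plus $n/4$ if it disagrees with $a$.

Whatever its state at the start of the stage, an online algorithm thus pays at least $9n/8$ in expectation. The comparator chooses the codeword that agrees with all $\ell$ labels, and pays at most $\ell n+2n\alpha$ per block.

At $\alpha=\ell/32$, this gives $c_\alpha\ge18/17$. Hence $\alpha(c_\alpha-1)=\Omega(\Delta)$ while $h=O(\ln\Delta)$. So (2), and therefore (1), cannot hold with $o(\Delta/\ln\Delta)$ in place of $\Delta$. ∎
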